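# Twin targets for multihead drifting flows: a sharp variance threshold and a high-dimensional obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multihead drifting averages smoothed scores over a continuum of scales, and it converges exponentially for targets near a reference law. We show that this guarantee cannot be made global: every single head determines the target, but their average does not. For the Ornstein–Uhlenbeck model there is a sharp threshold at variance 2, in every dimension and for every range of scales. Above it, each target in a neighbourhood of the Gaussian shares its field with an infinite-dimensional family of other targets, and the flow can converge exponentially to the wrong law. Below it, the Gaussian is locally determined by its field. For the heat model on a high-dimensional torus, exponentially many smooth positive densities share one field. Any procedure driven by that field therefore has worst-case relative entropy proportional to the dimension or larger, at all times.

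## 1 Introduction

A drifting model [1] is trained by moving generated samples along a field that compares a smoothed version of the model with a smoothed version of the data. Stéphanovitch and Aamari [2] proved that one fixed bandwidth makes this dynamics slow. They proposed to average the smoothed scores over all scales $s\in[0,S]$. The resulting *multihead* flow converges exponentially when the target is close to the uniform law on $\mathbb T^d$ or to the standard Gaussian on $\mathbb R^d$. They ask whether closeness can be dropped [2, §5.1].

Any such extension needs a property more basic than stability. The target enters the flow through a single vector field. For one head, that field determines the target, because Gaussian smoothing is injective. In the multihead field the logarithm is taken before the average, so different heads might cancel. This is the question we study:

> *Does the multihead field determine the target?*

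**Theorem 1 (Informal).** *It does not, in either model of [2]. On $\mathbb R^d$ it fails arbitrarily close to every centred isotropic Gaussian of variance larger than 2, and the number 2 is sharp. On $\mathbb T^d$ it fails for smooth positive densities in every sufficiently large dimension.*

### 1.1 The multihead field and its twins

The *heat model* uses $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the uniform law $\mathsf m$, and $\mathsf P_s=P_s=e^{s\Delta}$. The *Ornstein–Uhlenbeck (OU) model* uses $\mathbb R^d$, the standard Gaussian $\mathsf m=\gamma$, and $\mathsf P_s=Q_s=e^{s(\Delta-x\cdot\nabla)}$. For $S>0$, set

$$\Psi[\rho]=\frac1S\int_0^S\log \mathsf P_s\frac{d\rho}{d\mathsf m}\,ds .$$

The multihead flow of [2] with target $\rho^\star$ is

$$\partial_t\rho_t=\nabla\cdot\big(\rho_t\,(\nabla\Psi[\rho_t]-\nabla\Psi[\rho^\star])\big),\qquad \rho_0=\mathsf m. \tag{1}$$

Theorems 2 and 3 of [2] give exponential convergence when $\|\log(d\rho^\star/d\mathsf m)\|_{C^{2,1}}$ is small.

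**Definition.** The *multihead field* of $\rho$ is $\nabla\Psi[\rho]$. Two distinct laws are *twins* if their fields agree at every point.

Twins define the same equation (1), and each is a stationary state of the other's flow. No choice of initialization, time step or momentum can separate them.

Both semigroups act coordinate by coordinate, so

$$\Psi[\rho\otimes\rho'](x,x')=\Psi[\rho](x)+\Psi[\rho'](x'). \tag{2}$$

**Notation.** We write $\gamma_v=\mathcal N(0,vI_d)$. The space $C_b^\infty$ consists of the functions that are bounded together with all their derivatives. Positive constants $c,C$ may change from line to line.

### 1.2 Contributions and paper organization

#### 1.2.1 Main results

**The OU field loses the target above variance 2.** For $v>2$, every target in a neighbourhood of $\gamma_v$ lies on an infinite-dimensional manifold of twins. For $v<2$, $\gamma_v$ has no nearby twin (Theorem 2).

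**Fast convergence can be convergence to the wrong law.** There are strongly log-concave targets for which a solution of (1) stays Gaussian and converges exponentially to a different law (Corollary 1).

**The torus theorem cannot be made global.** For $d\ge d_0$ there is a finite family $\mathcal P_d$ of smooth positive densities with a common field such that, for every law $q$,

$$\max_{\rho^\star\in\mathcal P_d}\mathrm{KL}(q\mid\rho^\star)\ge c\,d$$

(Theorem 3). The fixed-bandwidth lower bounds of [2] decay logarithmically or polynomially in time. This one does not decay.

#### 1.2.2 Related work

Deng et al. [1] asked whether a vanishing drift forces equality of the laws. For one Gaussian bandwidth the answer is yes, by the score identity [3, 4]. Lee and Chun [5] proved the same for Laplace and Matérn kernels, and [6, 7] treat modified fields. The negative examples in this literature are of other kinds. He et al. [8] give distinct atomic laws whose drift vanishes on the atoms of the target. Lee and Chun show that deconvolution fails when the Fourier transform of the kernel vanishes on an open set. In our examples the densities are smooth and positive, the drift vanishes everywhere, and every head is injective.

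In the heat model, $\log P_s\rho$ solves a viscous Hamilton–Jacobi equation, so we are asking whether a time average determines the initial state. Dokuchaev [9] proved this for a class of linear parabolic equations. Schmitz and Walker [10] and Matioc and Walker [11] proved it for nonlinear equations with small data. Theorem 3 shows that uniqueness can fail for large data.

The proofs borrow several ideas:

- The integration by parts in the scale variable adapts the cancellation identity of [2].
- The mechanism of Section 2.3 reflects the large point spectrum of OU operators with outward drift [12].
- Finding solutions through a change of Leray–Schauder index goes back to Krasnosel'skii; see [13].
- The passage from twins to lower bounds is the usual testing argument of Le Cam.

**Organization.** Section 2 treats the OU model, Section 3 treats the torus, and Section 4 lists what remains open. The two main proofs are in Appendices A and B, whose notations are independent.

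## 2 A sharp variance threshold for Ornstein–Uhlenbeck multihead drifting

### 2.1 Twins near a Gaussian target

For $\|h\|_\infty<1$, let $\rho_h$ be the probability measure proportional to $(1+h)\gamma_v$.

**Theorem 2 (Variance threshold).** *Fix $d\ge1$ and $S>0$.*

*(i) Let $v>2$. There are a Banach space $\mathcal X$ and a neighbourhood $\mathcal U$ of $0$ in $\mathcal X$ such that, for every $h\in\mathcal U$,*

$$\{h'\in\mathcal U:\ \nabla\Psi[\rho_{h'}]=\nabla\Psi[\rho_h]\}$$

*is an infinite-dimensional smooth submanifold of $\mathcal X$. The space $\mathcal X$ consists of real-analytic functions vanishing at infinity. It embeds continuously in every $C_b^k(\mathbb R^d)$ and contains every real function with Fourier transform in $C_c^\infty$.*

*(ii) Let $0<v<2$. There is $\varepsilon>0$ such that, if $h\in C_b^\infty$, $\|h\|_{C^1}\le\varepsilon$ and $\nabla\Psi[\rho_h]=\nabla\Psi[\gamma_v]$, then $\rho_h=\gamma_v$.*

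*(iii) For the Euclidean heat field $S^{-1}\int_0^S\nabla\log e^{s\Delta}\rho\,ds$, the conclusion of (ii) holds for every $v>0$.*

The proof is in Appendix A. Distinct elements of $\mathcal U$ give distinct laws, since they vanish at infinity. A procedure driven by the field recovers at most one point of each manifold. It therefore fails on a dense subset of $\mathcal U$.

In [2, §3.4], the choice between OU and heat smoothing is regarded as mainly technical. Parts (i) and (iii) show that it matters for wide targets.

### 2.2 Exponential convergence to the wrong law

**Corollary 1.** *Let $S>0$, $v>2$, $k\ge2$ and $\varepsilon>0$. There are $\delta>0$ and a real-analytic $b:\mathbb R\to\mathbb R$ with $\|b\|_{C^k}\le\varepsilon$ such that the following holds in every dimension. For the target*

$$\rho^\star(x)\propto\exp\Big(-\frac{|x|^2}{2v}+\sum_{i=1}^d b(x_i)\Big),$$

*the OU flow (1) has a global solution $\rho_t=\gamma_{w(t)}$ with*

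$$0\le v-w(t)\le(v-1)\exp\big(-2e^{-2S}t/v\big),\qquad \lim_{t\to\infty}\mathrm{KL}(\rho_t\mid\rho^\star)=\delta d .$$

For $\varepsilon<1/v$ this target is strongly log-concave, uniformly in $d$.

*Proof.* Apply Theorem 2(i) in dimension one to get a twin $\rho_h$ of $\gamma_v$ with $h$ small, and put $b=\log(1+h)$. By (2), $\rho^\star$ has the same field as $\gamma_v$.

Write $w_s=1+(w-1)e^{-2s}$, and define $v_s$ likewise. Since $Q_s(\gamma_w/\gamma)=\gamma_{w_s}/\gamma$, the velocity at $\gamma_w$ is $x\,S^{-1}\int_0^S(w_s^{-1}-v_s^{-1})\,ds$. Hence $\gamma_{w(t)}$ solves (1) if

$$\dot w=(v-w)\,\frac2S\int_0^S\frac{w\,e^{-2s}}{w_sv_s}\,ds,\qquad w(0)=1 .$$

The solution stays in $[1,v)$, where the integrand is at least $e^{-2S}/v$. This gives the rate. The limit holds with $\delta=\mathrm{KL}(\gamma_v\mid\rho_h)>0$, computed in dimension one. ∎

### 2.3 Fourier intuition

This subsection is heuristic and is not used in the proofs. Near $\gamma_v$, the head at scale $s$ and position $x$ reads the perturbation around a point $r_sx$, where $r_0=1$ and $r_0'=\kappa:=1-2/v$. The finest heads thus look inward when $v<2$ and outward when $v>2$.

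Take $d=1$ and freeze the coefficients at $s=0$. The linearized head becomes $e^{sD}$, with $D=\partial_x^2+\kappa x\partial_x$. The equation $Dh=zh$ is solved by

$$\hat h(\xi)=|\xi|^{-1-z/\kappa}e^{-\xi^2/2\kappa}.$$

This decays at high frequency exactly when $\kappa>0$. For $z=2\pi in/S$ with $n\neq0$, each head sees $h$, but $\int_0^Se^{sD}h\,ds=0$.

The true dilation $r_s$ is not monotone: it turns back at $s=\frac12\log(v-1)$. This turning point costs half a derivative in the logarithm of the frequency. Handling it is what gives the threshold 2 for every $S$.

## 3 Twin targets for multihead heat drifting on the torus

### 3.1 A lower bound that does not decay in time

**Theorem 3 (Non-identifiability on the torus).** *There is a universal integer $d_0$ with the following property. For every $S>0$ there is $c>0$ such that, for all $d\ge d_0$, there is a family $\mathcal P_d$ of $2^{\lfloor d/d_0\rfloor}$ smooth positive densities on $\mathbb T^d$ with a common multihead field. Moreover, every probability measure $q$ satisfies*

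$$\max_{\rho^\star\in\mathcal P_d}\mathrm{KL}(q\mid\rho^\star)\ge cd,\qquad \max_{\rho^\star\in\mathcal P_d}W_2^2(q,\rho^\star)\ge cd,\qquad \max_{\rho^\star\in\mathcal P_d}\mathrm{TV}(q,\rho^\star)\ge1-e^{-cd}.$$

The proof is in Appendix B. Equation (1) is the same for all targets in $\mathcal P_d$, so the bounds apply to $q=\rho_t$ for any solution and any time. Hence the smallness assumption in [2, Theorem 2] cannot be removed for $d\ge d_0$, even if one asks for convergence without a rate.

**Remark (Finitely many heads).** For smooth positive twins, $s\mapsto\nabla\log(P_s\rho/P_s\rho')$ is smooth on $[0,S]$ and has integral zero. With $J$ Gauss–Legendre heads, their fields therefore differ by $O(J^{-k})$ in the uniform norm, for every $k$.

### 3.2 Atomic intuition

Suppose the target is concentrated near a finite set $Y$, with masses $m_y$. Let $p_s$ be the heat kernel. The response of $S\Psi$ at $y$ to a relative change of the mass at $z$ is approximately

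$$M_{yz}=\int_0^S\frac{m_zp_s(y-z)}{\sum_{z'}m_{z'}p_s(y-z')}\,ds. \tag{3}$$

For each $s$ the integrand is similar to a positive definite matrix, but the similarity depends on $s$.

In high dimension, a heavy cluster can be spread over many distant atoms. Its points then listen to a lighter cluster at fine scales, while the lighter cluster listens to it at coarse scales. With three clusters this loop makes the determinant negative on symmetric perturbations. A map whose Jacobian changes sign is not injective. Most of the proof consists in showing that the remaining directions, of which there are infinitely many, do not undo this change of sign.

## 4 Conclusion and future directions

Scale averaging gains a spectral gap near the reference law and loses injectivity farther away. A global theory must therefore restrict the targets or change the field. On $\mathbb R^d$, Theorem 2 suggests rescaling the data below variance 2, or using heat smoothing.

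Several questions remain open:

- The critical variance $v=2$ is undecided.
- Theorem 2(ii) is a uniqueness statement. We do not prove convergence of the flow for $v<2$.
- Our OU twins have $\log(d\rho^\star/d\gamma)$ of quadratic growth. We do not treat large bounded potentials on $\mathbb R^d$.
- The construction gives a very large $d_0$, which we have not computed. Low-dimensional tori are not covered.

## Appendix A. Proof of the variance threshold

### A.1 Proof strategy and the scale equation

Put

$$v_s=1+(v-1)e^{-2s},\qquad r_s=\frac{ve^{-s}}{v_s},\qquad \sigma_s^2=\frac{v(1-e^{-2s})}{v_s},\qquad\kappa_s=1-\frac2{v_s}.$$

Let $f=d\gamma_v/d\gamma$ and $Z\sim\gamma$. Completing the square in Mehler's formula gives

$$B_sh(x):=\frac{Q_s(fh)(x)}{Q_sf(x)}=\mathbb E\,h(r_sx+\sigma_sZ).$$

Up to an additive constant, $S(\Psi[\rho_h]-\Psi[\gamma_v])$ therefore equals

$$\mathcal G(h):=\int_0^S\psi_s\,ds,\qquad\psi_s=\log(1+B_sh).$$

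For $v<2$ we show that a high derivative of $h$ must vanish when $\mathcal G(h)$ is constant. For $v>2$ we show that $\mathcal G$ is a submersion at $0$ with infinite-dimensional kernel.

Let $\Theta=x\cdot\nabla$ and $D=\Delta+\kappa_0\Theta$. Since $r_s'=\kappa_sr_s$ and $(\sigma_s^2)'=2r_s^2$,

$$\partial_s\psi_s=(\Delta+\kappa_s\Theta)\psi_s+|\nabla\psi_s|^2 .$$

Suppose $\kappa_s\ne0$ on $[0,s_0]$, and put $\phi_s=\kappa_0/\kappa_s$, so that $|1-\phi_s|\le Cs$. Write $D=\phi_s(\Delta+\kappa_s\Theta)+(1-\phi_s)\Delta$ and integrate by parts in $s$:

$$D\int_0^{s_0}\psi_s\,ds=-\psi_0+\phi_{s_0}\psi_{s_0}+\int_0^{s_0}\big[(1-\phi_s)\Delta\psi_s-\phi_s'\psi_s-\phi_s|\nabla\psi_s|^2\big]ds. \tag{A.1}$$

For the Euclidean heat field, the same formulas hold with

$$r_s=\frac v{v+2s},\qquad\sigma_s^2=\frac{2sv}{v+2s},\qquad\kappa_s=-\frac2{v+2s}.$$

### A.2 Proof of parts (ii) and (iii)

In both cases $\kappa_s<0$ on $[0,S]$, so $r_s<1$ for $s>0$. Let $[f]_m$ be the largest supremum norm of a partial derivative of order $m$. Placing $m$ derivatives on $h$ and $j\le2$ on the Gaussian gives

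$$[B_sh]_{m+j}\le Cs^{-j/2}r_s^m[h]_m,$$

with $C$ independent of $m$. The chain rule and the Landau–Kolmogorov interpolation inequalities give, for $\|w\|_\infty\le\frac12$,

$$[\log(1+w)-w]_m\le C_m\|w\|_\infty[w]_m,\qquad[\,|\nabla\psi|^2]_m\le C_m[\psi]_1[\psi]_{m+1}.$$

If $\mathcal G(h)$ is constant, the left side of (A.1) vanishes for $s_0=S$. Hence

$$[h]_m\le\Big(Cr_S^m+C\int_0^Sr_s^m\,ds+C_m\varepsilon\Big)[h]_m .$$

Choose $m$, and then $\varepsilon$, so that the bracket is less than 1. Then $h$ is a bounded polynomial, so it is constant and $\rho_h=\gamma_v$. ∎

### A.3 Function spaces for part (i)

From now on $v>2$. Put $s_c=\frac12\log(v-1)$ and $s_*=\min(S,s_c)$. Then

$$\kappa_s=\tanh(s_c-s),\qquad r_s=\frac{\cosh s_c}{\cosh(s_c-s)} .$$

A star subscript denotes the value at $s_*$. Set $\ell_s=\log r_s$, $u_s=\ell_*-\ell_s$ and $q_s=\sigma_s^2/(2r_s^2)$. Then $\ell_*>0$, and $u_s\ge0$ on $[0,S]$.

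**The basic algebra.** Let $\mathcal A$ be the Banach algebra of real functions $h=\int e^{i\xi\cdot x}\hat h(\xi)\,d\xi$ with

$$\|h\|=\int e^{|\xi|}|\hat h(\xi)|\,d\xi<\infty .$$

The *profile* of $h$ is $h[\tau]=e^{d\tau}\hat h(e^\tau\,\cdot)\in L^1(\mathbb S^{d-1})$, for $\tau\in\mathbb R$. Supports always refer to $\tau$. Writing $|\cdot|$ for the norm of $L^1(\mathbb S^{d-1})$, we have

$$\|h\|=\int e^{e^\tau}|h[\tau]|\,d\tau,\qquad (B_sh)[\tau]=e^{-q_se^{2\tau}}h[\tau-\ell_s].$$

On profiles, $\Delta=-e^{2\tau}$ and $\Theta=-\partial_\tau$. Since $r_s-1\le Cs$ and $\sigma_s^2\ge cs$,

$$\|\nabla^jB_sh\|\le C\int|\xi|^je^{-cs|\xi|^2}e^{|\xi|}|\hat h|\,d\xi,\qquad j\le2. \tag{A.2}$$

**Half a derivative.** The dilations $T_uf(x)=f(e^{-u}x)$, $u\ge0$, act by $(T_uf)[\tau]=f[\tau+u]$. They form a strongly continuous contraction semigroup of algebra homomorphisms, with generator $-\Theta$.

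We use the standard formulas for the square root $\Lambda=(1+\Theta)^{1/2}$; see [14, Ch. 13]. Its inverse is

$$A=\int_0^\infty\frac{e^{-u}}{\sqrt{\pi u}}\,T_u\,du,\qquad A^2=(1+\Theta)^{-1}.$$

On the core $\operatorname{dom}\Theta$,

$$\Lambda f=f+\int_0^\infty(f-T_uf)\,\nu(du),\qquad\nu(du)=\frac{e^{-u}\,du}{2\sqrt\pi\,u^{3/2}}. \tag{A.3}$$

The kernel of $A$ gives $\|(I-T_u)A\|\le C\sqrt u$. By (A.3),

$$\Lambda(fg)=f\Lambda g+g\Lambda f-fg-\int(f-T_uf)(g-T_ug)\,\nu(du).$$

Therefore $\|\Lambda(fg)\|\le C\|\Lambda f\|\|\Lambda g\|$, and $\mathcal E=\operatorname{dom}\Lambda$ is a Banach algebra.

**The turning point.** For $0\le a<s_*$, a change of variables gives

$$\int_a^ST_{u_s}\,ds=\int_0^\infty k_a(u)T_u\,du,\qquad k_a(u)=n_a(u)\big(1-e^{-2(u+\bar u)}\big)^{-1/2}.$$

Here $\bar u=\log\cosh(s_c-s_*)$, and $n_a(u)$ counts the $s\in[a,S]$ with $u_s=u$. The function $n_a$ is nonincreasing on $(0,\infty)$ and has bounded support.

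Put $\theta=0$ if $S<s_c$, and $\theta=n_a(0+)\sqrt{\pi/2}$ otherwise. This number does not depend on $a$. The function $k_a-\theta e^{-u}/\sqrt{\pi u}$ is integrable and has bounded variation. Hence

$$\int_a^ST_{u_s}\,ds=\theta A+C_a,\qquad\text{with $C_a$ and $\Theta C_a$ bounded on }\mathcal A. \tag{A.4}$$

Let $f_s$ be a smooth curve in $\mathcal A$ with $f_{s_*}=0$. Then $f_s/\kappa_s$ is smooth, because the only possible zero of $\kappa$ on $[0,S]$ is a simple zero at $s_*$. Since $\partial_sT_{u_s}=\kappa_s\Theta T_{u_s}$,

$$\Theta\int_a^ST_{u_s}f_s\,ds=\Big[T_{u_s}\frac{f_s}{\kappa_s}\Big]_a^S-\int_a^ST_{u_s}\,\partial_s\Big(\frac{f_s}{\kappa_s}\Big)ds. \tag{A.5}$$

**Source and target spaces.** Define

$$\mathcal X=\{h\in\mathcal A:\theta B_*h\in\mathcal E\},\qquad\|h\|_{\mathcal X}=\|h\|+\|\Lambda(\theta B_*h)\|,$$

$$\mathcal Y=\{F\in\mathcal A:DF\in\mathcal A\},\qquad\|F\|_{\mathcal Y}=\|(1-D)F\|.$$

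The space $\mathcal X$ is complete and has the properties listed in Theorem 2. When $\theta=0$, terms carrying the factor $\theta$ are omitted below.

If $g=(1-D)F$, then $\kappa_0\partial_\tau|F[\tau]|+(1+e^{2\tau})|F[\tau]|\le|g[\tau]|$. Integrate against $e^{e^\tau}$ and use $1+e^{2\tau}-\kappa_0e^\tau\ge\frac34$. This gives $\|F\|\le\frac43\|F\|_{\mathcal Y}$, so $\mathcal Y$ is also a Banach space.

**Lemma 1 (Structure of the map).** *The map $\mathcal G$ is smooth from a neighbourhood of $0$ in $\mathcal X$ to $\mathcal Y$. Its derivative $B=\int_0^SB_s\,ds$ at $0$ satisfies*

$$(1-D)B=I-K-\kappa_0\theta\,\Lambda B_*,$$

*where $K$ is bounded on $\mathcal A$. The norm of $K$ on profiles supported in $[R,\infty)$ tends to $0$ as $R\to\infty$.*

*Proof.* By (A.2) and Minkowski's inequality, $w_s=B_sh$ satisfies

$$\sup_s\|w_s\|+\sup_ss\|\Delta w_s\|+\Big(\int_0^S\|\nabla w_s\|^2ds\Big)^{1/2}\le C\|h\| .$$

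Take $s_0=s_*/2$. We have $\nabla\psi_s=\nabla w_s/(1+w_s)$ and $\Delta\psi_s=\Delta w_s/(1+w_s)-|\nabla\psi_s|^2$. So for small $h$, the right side of (A.1) is a convergent power series in $h$ with values in $\mathcal A$. The same holds for $\mathcal G(h)$ and for $\int_{s_0}^S\Delta\psi_s\,ds$.

For $s\ge s_0$, put $\tilde B_sh(x)=\mathbb E\,h(r_*x+\sigma_sZ)$ and $\tilde\psi_s=\log(1+\tilde B_sh)$. The operators $\tilde B_s$ are bounded on $\mathcal A$ and smooth in $s$, and $\psi_s=T_{u_s}\tilde\psi_s$. By (A.4),

$$\Theta\int_{s_0}^S\psi_s\,ds=\Theta\int_{s_0}^ST_{u_s}(\tilde\psi_s-\psi_*)\,ds+(\Theta C_{s_0}-\theta A)\psi_*+\theta\Lambda\psi_* .$$

The first term is a convergent power series by (A.5). The second is one because the operator is bounded. The third is one because $\mathcal E$ is a Banach algebra. This proves smoothness.

Now take linear parts. Every term of $K$ is a sum or an integral over $s$ of uniformly bounded operators. For each fixed $s>0$, these operators contain a Gaussian factor in the frequency. Dominated convergence gives the last claim. ∎

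### A.4 Solving the linearized equation

**Lemma 2 (High frequencies).** *For large $R$, there is a bounded linear map $g\mapsto h\in\mathcal X$, defined on the $g\in\mathcal A$ supported in $[R,\infty)$, such that*

$$\|(1-D)Bh-g\|\le\tfrac16\|g\|.$$

*Proof.* If $\theta=0$, take $h=g$. Now let $\theta>0$. The norm is additive over disjoint supports. It therefore suffices to treat $g$ supported in $[\tau_1,\tau_1+\ell_*/4]$, with bounds uniform in $\tau_1\ge R$.

Put $\mu=q_*e^{2\tau_1}$ and $\epsilon=e^{-2r_*\mu}$, and define

$$g_1=\frac1\epsilon\int_0^\epsilon T_ug\,du,\qquad g_2=B_*^{-1}A(g-g_1),\qquad h=g_1-\frac{g_2}{\kappa_0\theta}.$$

The function $A(g-g_1)$ has norm at most $C\sqrt\epsilon\,\|g\|$ and is supported in $\tau\le\tau_1+\ell_*/4$. On such profiles $B_*^{-1}$ is defined and has norm at most $e^{\sqrt{r_*}\,\mu}$. Hence

$$\|g_2\|\le Ce^{-(r_*-\sqrt{r_*})\mu}\|g\| .$$

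Next, $\|g_1\|\le\|g\|$ and $\|\Theta g_1\|\le2\|g\|/\epsilon$. The profile of $B_*g_1$ is supported in $[\tau_1+\ell_*-\epsilon,\ \tau_1+5\ell_*/4]$. There the multiplier is at most $\exp(-r_*^2e^{-2\epsilon}\mu)$, and the shift of the weight costs at most $e^{C\sqrt\mu}$. For large $\mu$, this gives

$$\|B_*g_1\|+\epsilon\|\Theta B_*g_1\|\le e^{-r_*^{3/2}\mu}\|g\| .$$

Splitting the integral in (A.3) at $u=\epsilon$, we get

$$\|\Lambda B_*g_1\|\le Ce^{-(r_*^{3/2}-r_*)\mu}\|g\|.$$

Since $\Lambda B_*g_2=g-g_1$, we have $\|h\|_{\mathcal X}\le C\|g\|$ and

$$(1-D)Bh-g=-\frac{g_2}{\kappa_0\theta}-Kh-\kappa_0\theta\Lambda B_*g_1 .$$

Each term is $o(1)\|g\|$ as $R\to\infty$, by $r_*>1$ and Lemma 1. ∎

**Lemma 3 (Low frequencies).** *For every $R$, there is a bounded linear map $F\mapsto h\in\mathcal X$, defined on the $F\in\mathcal Y$ supported in $(-\infty,R]$, such that $Bh=F$ and $h$ is supported in $(-\infty,R-\ell_*]$.*

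*Proof.* We solve for $G=B_*h$, supported in $(-\infty,R]$. Let $m_s$ be the multiplier $\exp\big(-(\sigma_s^2-\sigma_*^2)e^{2\tau}/2r_*^2\big)$. Then $B_sh=T_{u_s}(m_sG)$, and the equation reads

$$\int k_0(u)T_uG\,du+\int_0^ST_{u_s}\big((m_s-1)G\big)\,ds=F. \tag{A.6}$$

**Step 1: inverting the first term.** By the formula for $k_0$, there is $\eta>0$ such that $e^{\eta u}k_0(u)$ is nonincreasing. Thus

$$(z+\eta)\int e^{-zu}k_0\,du=\eta S+\int(1-e^{-zu})(-dk_0-\eta k_0\,du)$$

is a Bernstein function. The reciprocal of a nonzero Bernstein function is the Laplace transform of a positive measure $\nu_0$ on $[0,\infty)$ [14]. Letting $z\to0$ and $z\to\infty$ shows that $\nu_0$ has mass $1/(\eta S)$ and that $\nu_0(\{0\})=1/k_0(0+)$. This atom is zero when $S\ge s_c$.

Put $\Sigma=\int T_u\,\nu_0(du)$. Then $\big(\int k_0T_u\,du\big)\Sigma=(\Theta+\eta)^{-1}$. So it suffices to solve

$$G=\Sigma\big((\Theta+\eta)F-NG\big),\qquad NG=(\Theta+\eta)\int_0^ST_{u_s}\big((m_s-1)G\big)\,ds.$$

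The support condition gives $\|\Theta F\|\le C_R\|F\|_{\mathcal Y}$.

**Step 2: a contraction.** For $\tau\le R$, the multiplier $(m_s-1)/\kappa_s$ and its $s$-derivative are bounded by $C_Re^{2\tau}$. By (A.5),

$$|(\Sigma NG)[\tau]|\le\int e^{2(\tau+u)}|G[\tau+u]|\,\nu_1(du),\qquad\nu_1=C_R\,\nu_0*\big(k_0\,du+\delta_{\ell_*}+\mathbf 1_{S\ge s_c}\delta_{u_S}\big).$$

For $S<s_c$ there is no boundary term at $S$, because $m_S=1$ and $\kappa_S\neq0$. In all cases $\nu_1$ is finite and has no atom at $0$.

On $(-\infty,R]$, use the equivalent $L^1$ norm with weight $\exp(\lambda\max(\tau,-\lambda))$. In this norm, the operator norm of $\Sigma N$ is at most

$$\max\Big(e^{2-2\lambda}\,\nu_1([0,\infty)),\ e^{2R}\int e^{-\lambda\min(u,1)}\nu_1(du)\Big).$$

This is less than 1 for large $\lambda$. We obtain $G$, and hence $h=B_*^{-1}G\in\mathcal A$, linearly and boundedly in $F$.

**Step 3: regularity.** By (A.6), $\int k_0T_uG\,du$ lies in $\operatorname{dom}\Theta$. By (A.4), so does $\theta AG$. Since $A^2=(1+\Theta)^{-1}$, we get $\theta G\in\mathcal E$, with norm at most $C_R\|F\|_{\mathcal Y}$. ∎

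### A.5 Completion of part (i)

**Step 1: a right inverse.** Take $R$ from Lemma 2. Let $\chi$ be the piecewise linear function of $\tau$ that equals $0$ below $R$ and $1$ above $R+1$. Then

$$(1-D)(\chi F)=\chi(1-D)F+\kappa_0\chi'F$$

has norm at most $3\|F\|_{\mathcal Y}$. Apply Lemma 2 to this function, apply Lemma 3 to $(1-\chi)F$, and add the results. This gives a bounded operator $V:\mathcal Y\to\mathcal X$ with $\|BV-I\|\le\frac12$. Hence $B^\dagger=V(BV)^{-1}$ is a bounded right inverse of $B$.

**Step 2: the kernel.** Fix a space of smooth profiles supported in $[-\ell_*/2,0]$, of any finite dimension. For $F$ in this space, put $F_R[\tau]=F[\tau-R]$. Let $h_R$ be the solution of $Bh_R=F_R$ given by Lemma 3.

For $\tau\ge R-\ell_*/2$, only scales with $\ell_s\ge\ell_*/2$ contribute to $(Bh_R)[\tau]$. These scales have $q_s\ge c$. Therefore

$$\|h_R\|\ge S^{-1}e^{ce^{2R}}\int|F[\tau]|\,d\tau,\qquad\text{whereas}\qquad\|B^\dagger F_R\|\le Ce^{2R+e^R}\int|F[\tau]|\,d\tau .$$

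For large $R$, the linear map $F\mapsto h_R-B^\dagger F_R\in\ker B$ is thus injective. So $\ker B$ is infinite-dimensional.

**Step 3: conclusion.** By Lemma 1 and the inverse function theorem,

$$h\mapsto\big(\mathcal G(h),\ h-B^\dagger Bh\big)$$

is a diffeomorphism from a neighbourhood $\mathcal U$ of $0$ onto an open subset of $\mathcal Y\times\ker B$. The level sets of $\mathcal G$ in $\mathcal U$ are therefore submanifolds modelled on $\ker B$. Elements of $\mathcal Y$ vanish at infinity, so $\nabla\mathcal G(h')=\nabla\mathcal G(h)$ is equivalent to $\mathcal G(h')=\mathcal G(h)$. ∎

## Appendix B. Proof of the lower bound on the torus

### B.1 Proof strategy

We first find a finite set for which the determinant of (3), restricted to symmetric vectors, changes sign as the masses vary (B.2). We then reduce the linearization of $\Psi$ at a narrow mixture of heat kernels to this matrix (B.3–B.4). Degree theory produces twins, and products amplify their distance (B.5).

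If $\rho,\rho'$ are twins for $S$, then $\rho(k\,\cdot),\rho'(k\,\cdot)$ are twins for $S/k^2$, for every integer $k\ge1$. So we may assume $S\ge1$ when constructing twins.

In this appendix $G_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$, and $p_s$ is its periodization. Lebesgue measure and masses are left unnormalized, which does not affect the field.

### B.2 A determinant that changes sign

Let $e_0,\dots,e_n$ be the coordinate vectors of $\mathbb T^{1+n}$, and put $(\alpha_1,\alpha_2,\alpha_3)=(0,\sqrt2,2)$. Define

$$Y_j=\{(j-1)e_0+\alpha_je_k:1\le k\le n\},\qquad Y=Y_1\cup Y_2\cup Y_3 .$$

Spread a mass $\mu_j>0$ evenly over $Y_j$. Call a function or vector *symmetric* if it is invariant under permutations of the last $n$ coordinates. On symmetric vectors, the matrix $M$ of (3) acts as a $3\times3$ matrix $\bar M$.

**Lemma 4.** *There is a universal $n$ such that, for every $S\ge1$, $\det\bar M$ takes both signs as $\mu$ ranges over $(0,\infty)^3$.*

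*Proof.* Let $g_s$ be the one-dimensional periodic heat kernel divided by its value at $0$. Then $\bar M_{ij}=\int_0^S\pi_{ij}(s)\,ds$, where

$$\pi_{ij}=\frac{\mu_j\bar p_{ij}}{\sum_l\mu_l\bar p_{il}},\qquad\bar p_{ij}=g_s(i-j)\Big[\Big(1-\frac1n\Big)g_s(\alpha_i)g_s(\alpha_j)+\frac1ng_s(\alpha_i-\alpha_j)\Big].$$

**Step 1: a positive value.** Fix $n$ and consider the matrix $(\bar M_{ij}/\mu_j)$. We have $\bar p_{ij}\le1$ and $\bar p_{ii}\ge1/n$. For $i\neq j$, $\bar p_{ij}$ vanishes exponentially as $s\to0$.

So, as $\mu_3\to0$, the $(3,3)$ entry tends to $+\infty$, the other entries stay bounded, and the upper $2\times2$ block converges. The same argument shows that the limiting block has positive determinant when $\mu_2/\mu_1$ is small. Thus $\det\bar M>0$ for $\mu_3\ll\mu_2\ll\mu_1$.

**Step 2: a negative value.** The rows of $\bar M$ sum to $S$. Hence $\det\bar M=S\det D$, where

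$$D_{ij}=\int_0^S(\pi_{ij}-\pi_{i+1,j})\,ds,\qquad i,j\in\{1,2\}.$$

Take $\mu=(1,1,e^\theta)$. For $s\ge1$ we have $g_s\geq c$ and $g_s=1+O(e^{-s})$. There the integrand is $O(e^{-\theta-s})$, uniformly in $n$. So as $n\to\infty$, $D$ converges, uniformly in $S\ge1$, to the matrix $D^\infty$ obtained from

$$\pi_{ij}\propto\mu_j\,g_s(i-j)\,g_s(\alpha_j).$$

Now let $\theta\to\infty$ in $D^\infty$. For $j\le2$ and $s\le1$ we have $\pi_{ij}\le Ce^{-\theta+2/s}$. Hence the scales $s\ge4/\theta$ contribute $O(e^{-\theta/2})$.

For $s=\sigma/(4\theta)$ with $0<\sigma\le16$, use $g_s(x)\sim e^{-x^2/4s}$, which holds as $s\to0$ for $|x|<\pi$. Row $i$ of $\pi$ then concentrates on the smallest entry in row $i$ of

$$\big((i-j)^2+\alpha_j^2-\sigma\mathbf 1_{j=3}\big)_{ij}=\begin{pmatrix}0&3&8-\sigma\\1&2&5-\sigma\\4&3&4-\sigma\end{pmatrix}.$$

Row 1 selects $j=1$ for $\sigma<8$. Row 2 selects $j=1$ for $\sigma<4$. Row 3 selects $j=2$ for $\sigma<1$. Beyond these values each row selects $j=3$. By dominated convergence,

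$$4\theta D^\infty\longrightarrow\begin{pmatrix}4&0\\4&-1\end{pmatrix},$$

uniformly in $S\ge1$. The limit has determinant $-4$. Fix $\theta$ large, and then $n$ large. ∎

From now on $d=d_0=n+1$. The masses range over a fixed segment in $(0,\infty)^3$ whose endpoints give opposite signs.

### B.3 Narrow mixtures: statement of the reduction and local estimates

Put $Z_t=\sum_ym_yp_t(\cdot-y)$. The derivative of $a\mapsto\int_0^S\log P_se^a\,ds$ at $a=\log Z_\varepsilon$ is

$$\mathcal Bh=\int_0^S\frac{P_s(Z_\varepsilon h)}{Z_{\varepsilon+s}}\,ds .$$

Choose $\eta>0$ such that the points of $Y+2\pi\mathbb Z^d$ are $10\eta$-separated. Let $\chi_y$ be translates of one smooth radial cutoff, equal to $1$ on $B(y,\eta)$ and supported in $B(y,2\eta)$. Define

$$J\zeta=\sum_y\zeta_y\chi_y\quad(\zeta\in\mathbb R^Y),\qquad(\Pi h)_y=\frac1{m_y}\int_{B(y,\eta)}Z_\varepsilon h .$$

**Proposition 1 (Reduction to the atoms).** *For every $\delta>0$, the following holds for all small $\varepsilon$, uniformly over the masses. If $h\in C^1(\mathbb T^d)$ is nonzero and $\mathcal Bh=J\zeta$, then*

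$$|\zeta-M\Pi h|<\delta\,(|\zeta|+|\Pi h|).$$

**Rescaling.** Put $L=\varepsilon^{-1/2}$. Dilate space by $L$ and scales by $L^2$, and keep the names of the rescaled objects until the end of B.4. The mixture becomes $Z_1$, and the largest scale becomes $SL^2$. Constants below do not depend on $L$.

Let $r(x)$ be the distance to the nearest atom, and put

$$\lambda=1+r,\qquad\|u\|=\sup\lambda^{d+4}|u| .$$

For fixed $x$ and each lifted atom $y$, put $\xi_y=|x-y|^2-r(x)^2\ge0$. Then

$$Z_t(x+w)=(4\pi t)^{-d/2}e^{-(r^2+|w|^2)/4t}\sum_ym_ye^{-(\xi_y+2w\cdot(x-y))/4t}.$$

For $1\le t\le1+SL^2$, separation of the atoms gives $\sum_ye^{-\xi_y/8t}\le C$. Also $|x-y|\le r+\sqrt{\xi_y}$. So at $w=0$ the last sum lies between $c$ and $C$, and its derivatives $\partial_t^i\nabla_w^j$ are $O(\lambda^j)$. For $1\le j\le3$, this yields

$$Z_t\asymp t^{-d/2}e^{-r^2/4t},\qquad\partial_t\log Z_t=\frac{r^2}{4t^2}+O(1),\qquad|\nabla^j\log Z_t|+|\nabla^j\partial_t\log Z_t|\le C\lambda^j. \tag{B.1}$$

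These bounds and the next lemma also hold for one atom in $\mathbb R^d$, where $Z_t=G_t$.

**Lemma 5 (Fine scales).** *Let $Tu=\int_0^1\omega_sP_su\,ds$, with $\omega_s=Z_1/Z_{1+s}$. For continuous $u$ with $\|u\|<\infty$,*

$$(r^2/4-\Delta)Tu=u-Ku,\qquad|Ku|\le C\lambda^{-d-6}\|u\| .$$

*On $\{r\le R\}$, the $C^{1/2}$ norm of $Ku$ is at most $C_R\|u\|$.*

*Proof.* Put $W_s=\partial_s\log Z_{1+s}$. Use $\Delta P_s=\partial_sP_s$ and integrate by parts in $s$. This gives the identity, in distributions, with

$$Ku=\omega_1P_1u+\int_0^1\Big[\big(\Delta\omega_s+(W_s-\tfrac{r^2}4)\omega_s\big)P_su+2\nabla\omega_s\cdot\nabla P_su\Big]ds .$$

By (B.1), for $s\le1$,

$$\omega_s\le Ce^{-sr^2/8},\qquad|\nabla\omega_s|\le Cs\lambda\,\omega_s,\qquad|\Delta\omega_s|+|W_s-\tfrac{r^2}4|\,\omega_s\le C(1+s\lambda^2)\omega_s .$$

Since $r$ is 1-Lipschitz, $|P_su|+\sqrt s\,|\nabla P_su|\le C\lambda^{-d-4}\|u\|$. The pointwise bound now follows from

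$$\int_0^1(1+s\lambda^2)e^{-sr^2/8}\,ds\le C\lambda^{-2}.$$

The Hölder bound follows from $\|P_su\|_{C^{3/2}}\le Cs^{-3/4}\|u\|_\infty$. ∎

**One Gaussian.** For $s\ge1$, put

$$k_s(x,z)=\frac{G_s(x-z)}{G_{1+s}(x)}=\Big(1+\frac1s\Big)^{d/2}\exp\Big(-\frac{|x|^2}{4s(1+s)}+\frac{x\cdot z}{2s}-\frac{|z|^2}{4s}\Big).$$

We have $k_s\le Ce^{|x|^2/8}$. Direct differentiation gives, for $j=2,3$,

$$|\nabla_x^jk_s|\le Cs^{-2}(1+|z|)^3e^{|x|^2/7},\qquad\nabla_xk_s(0,z)=\frac z{2s}+O\big(s^{-2}(1+|z|)^3\big). \tag{B.2}$$

Let $X$ be the space of continuous $U$ on $\mathbb R^d$ with $(1+|x|)^{d+4}U\to0$ at infinity. For $U\in X$, define

$$\mathcal HU(x)=\int_1^\infty\!\!\int\big[k_s(x,z)-k_s(0,z)-x\cdot\nabla_xk_s(0,z)\big]U(z)\,dz\,ds .$$

**Lemma 6 (Liouville property).** *Let $U\in X$ satisfy $\int U=0$ and $\int zU=0$. Let $T$ be the operator of Lemma 5 for one atom. If $TU+G_1(\mathcal HU+\ell)=0$ for an affine function $\ell$, then $U=0$.*

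*Proof.* On $X\times\{\text{affine functions}\}$, consider

$$\mathcal L(U,\ell)=\Big(\big(\tfrac{|x|^2}4-\Delta\big)\big[TU+G_1(\mathcal HU+\ell)\big],\ \ x\mapsto\int(1+x\cdot z)U(z)\,dz\Big).$$

By Lemma 5, (B.2) and the Arzelà–Ascoli theorem, $\mathcal L$ is the identity plus a compact operator.

Let $U=G_1q$, with $q$ a polynomial of degree $k$. For a standard Gaussian vector $N$,

$$\frac{P_sU}{G_{1+s}}(x)=\mathbb E\,q\Big(\frac x{1+s}+\sqrt{\frac{2s}{1+s}}\,N\Big).$$

So $TU/G_1+\mathcal HU+\ell$ is a polynomial of degree at most $\max(k,1)$. For $k\ge2$, its leading part is that of $q$ multiplied by $\int_0^\infty(1+s)^{-k}ds\ne0$. Moreover,

$$\big(\tfrac{|x|^2}4-\Delta\big)(G_1f)=G_1\big(\tfrac d2f+x\cdot\nabla f-\Delta f\big),$$

and the operator on the right preserves the degree of a polynomial.

Thus, for each $k\ge1$, $\mathcal L$ preserves the finite-dimensional space of pairs $(G_1q,\ell)$ with $\deg q\le k$. It is injective there. Indeed, a pair in the kernel has $q$ affine. The moment conditions then give $q=0$, and hence $\ell=0$. So $\mathcal L$ maps each of these spaces onto itself.

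The functions $G_1q$ are dense in $X$. To see this, let a measure $\nu$ in the dual of $X$ annihilate them. Then $G_1\nu$ has an entire Fourier transform that vanishes to infinite order at $0$, so $\nu=0$.

Hence $\mathcal L$ has dense range. By the Fredholm alternative it is injective. ∎

### B.4 Proof of Proposition 1

Suppose the claim fails for some $\delta$ along a sequence $L\to\infty$. We may assume that the masses converge. Let $u$ be the rescaled density $Z_\varepsilon h$, normalized by $\|u\|=1$. Put $\beta=\Pi h$, so that $m_y\beta_y=\int_{B(y,\eta L)}u$. The equation becomes

$$Tu=-Z_1H,\qquad H=\int_1^{SL^2}\frac{P_su}{Z_{1+s}}\,ds-L^2J\zeta. \tag{B.3}$$

In particular, $|H|\le C$ on the unit ball around each atom. The part of $u$ outside the balls $B(y,\eta L)$ has $L^1$ norm $O(L^{-4})$.

**Step 1: the masses are small.** At an atom $y$ we have $|\nabla p_s|/Z_{1+s}(y)\le Cs^{-1/2}$. So replacing $u$ by $\sum_zm_z\beta_z\delta_z$ changes $H(y)$ by $O(L)$. Therefore

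$$L^{-2}H(y)=(M^\varepsilon\beta)_y-\zeta_y+O(1/L).$$

In the original variables, $M^\varepsilon_{yz}=\int_\varepsilon^Sm_zp_s(y-z)/Z_{\varepsilon+s}(y)\,ds$. The integrand is at most $2^{d/2}$, so $M^\varepsilon-M\to0$. Hence

$$\delta(|\zeta|+|\beta|)\le|\zeta-M\beta|\le o(1)|\beta|+C/L .$$

It follows that

$$|\zeta|+|\beta|\le C/L. \tag{B.4}$$

**Step 2: the other atoms are negligible.** Place one atom $y$ at the origin. For $|x|\le\eta L$, write

$$H(x)=\frac1{m_y}\int_1^{SL^2}\!\!\int_{|z|<\eta L}k_s(x,z)u(z)\,dz\,ds+E(x)-L^2\zeta_y. \tag{B.5}$$

We claim that

$$|\nabla^jE|\le CL^{1-j}e^{|x|^2/7},\qquad1\le j\le3. \tag{B.6}$$

First, (B.1) gives, for all $x,z$ and all $j\le3$,

$$\big|\nabla_x^j\big(p_s(x-z)/Z_{1+s}(x)\big)\big|\le Ce^{r(x)^2/7},\qquad1\le s\le SL^2. \tag{B.7}$$

So the part of $u$ outside the balls contributes $O(L^{-2}e^{|x|^2/7})$ to $\nabla^jE$.

For $z\in B(y',\eta L)$, the kernel contributing to $E$ is

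$$e(s,x,z)=\frac{p_s(x-z)}{Z_{1+s}(x)}-\mathbf 1_{y'=y}\frac{k_s(x,z)}{m_y}.$$

Write $Z_{1+s}=m_yG_{1+s}(1+\Sigma)$. Here

$$\Sigma=\sum_{y''}\frac{m_{y''}}{m_y}\exp\Big(-\frac{|x-y''|^2-|x|^2}{4(1+s)}\Big),$$

and the sum runs over the other lifted atoms, which satisfy $|y''|\ge10\eta L$.

The function $m_y(1+\Sigma)e$ is the sum of $k_s(x,z')$ over the lifts $z'$ of $z$ with $|z'|\ge9\eta L$, minus $\mathbf 1_{y'=y}\Sigma\,k_s(x,z)$. Since $|x|\le\eta L$, each term is at most $Ce^{-c\varrho^2/s}$, where $\varrho$ is $|z'|$ or $|y''|$. The same bound holds for each term of $\Sigma$. Each derivative in $x$ or $z$ costs at most $C\varrho/s$. Summing over the lifts, with $s\le SL^2$, gives

$$|\nabla_x^j\nabla_z^ie|\le CL^{-i-j},\qquad j\le3,\ i\le1.$$

Now freeze $z$ at $y'$ and integrate in $s$. The contribution to $\nabla^jE$ is at most $CL^{2-j}(|\beta|+1/L)$. Together with (B.4), this proves (B.6).

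**Step 3: bounds on $H$, and the first moments.** By (B.2), (B.5) and (B.6), we have $|\nabla^jH|\le Ce^{r^2/7}$ on the balls for $j=2,3$. Since $|H|\le C$ near each atom, the same holds for $j=0,1$. Outside the balls, use (B.7) and $L\le r/\eta$. Altogether,

$$|\nabla^jH|\le Ce^{r^2/6}\quad\text{everywhere},\qquad j\le3. \tag{B.8}$$

The second formula in (B.2) gives

$$\nabla H(0)=\frac{\log(SL^2)}{2m_y}\int_{|z|<\eta L}zu(z)\,dz+O(1).$$

The left side is bounded. So the first moment of $u$ around each atom tends to $0$.

**Step 4: passage to the limit.** By Lemma 5 and (B.3),

$$u=Ku-(r^2/4-\Delta)(Z_1H).$$

By (B.1) and (B.8), the last term is $O(e^{-r^2/13})$ and is uniformly Lipschitz on each set $\{r\le R\}$. Hence $\lambda^{d+4}|u|\le C\lambda^{-2}$, and $u$ is equicontinuous on these sets.

The supremum $\|u\|=1$ is therefore attained within a bounded distance of an atom. Centre at that atom. Along a subsequence, $u$ converges locally uniformly to some $U\in X$ with $U\ne0$. Steps 1 and 3 give $\int U=0$ and $\int zU=0$.

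By (B.2), (B.5) and (B.6), $m_y\nabla^2H$ converges to $\nabla^2\mathcal HU$. Along a further subsequence, $H(0)$ and $\nabla H(0)$ also converge. So (B.3) passes to the limit as $TU+G_1(\mathcal HU+\ell)=0$, with $\ell$ affine. This contradicts Lemma 6. ∎

### B.5 Completion of Theorem 3

We return to the original variables and work in the space of symmetric $C^1$ functions. We use the following standard facts about the Leray–Schauder degree [13].

- An invertible operator of the form identity plus compact has an index $\pm1$. The index is locally constant and multiplicative.
- If $UV$ factors through a finite-dimensional space, the index of $I+UV$ is the sign of $\det(I+VU)$.
- If a $C^1$ compact perturbation of the identity has a zero with invertible derivative, its degree on small balls around that zero is the index of the derivative.
- The degree is invariant under compact homotopies with no zero on the boundary.

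**Step 1: a compact perturbation of the identity.** Let $\varphi_s=\log P_se^a$. Since $\partial_s\varphi_s=\Delta\varphi_s+|\nabla\varphi_s|^2$,

$$\mathcal F(a):=(1-\Delta)\int_0^S\varphi_s\,ds=a-\varphi_S+\int_0^S\big(\varphi_s+|\nabla\varphi_s|^2\big)\,ds .$$

Let $a$ lie in a bounded subset of $C^\alpha$, with $\alpha\ge1$. Heat smoothing and the usual tame product estimates give $\|\nabla\varphi_s\|_\infty\le C$ and

$$\|\varphi_s\|_{C^{\alpha+3/2}}+\big\||\nabla\varphi_s|^2\big\|_{C^{\alpha+1/2}}\le Cs^{-3/4}.$$

The same bounds hold for derivatives with respect to $a$. So $\mathcal F-I$ gains half a derivative. In particular, $\mathcal F$ is a $C^1$ compact perturbation of the identity on $C^1$. By iteration, $a$ is smooth whenever $\mathcal F(a)$ is smooth. The derivative of $\mathcal F$ at $\log Z_\varepsilon$ is $(1-\Delta)\mathcal B$.

**Step 2: the index changes.** Put $\tilde{\mathcal B}=\mathcal B+J(I-M)\Pi$. Suppose $h\ne0$ and $\tilde{\mathcal B}h=Jw$. Apply Proposition 1 with $\zeta=w-(I-M)\Pi h$ to get

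$$|w-\Pi h|<C\delta\,(|w|+|\Pi h|).$$

For small $\delta$, this is impossible when $w=0$. So $(1-\Delta)\tilde{\mathcal B}$ is invertible along the whole segment of masses, and its index is constant there. The same inequality gives $\Pi\tilde{\mathcal B}^{-1}J=I+O(\delta)$ on symmetric vectors.

Now factor

$$\mathcal B=\tilde{\mathcal B}\,\big(I-\tilde{\mathcal B}^{-1}J(I-M)\Pi\big).$$

The determinant of the second factor is

$$\det\big(I_3-(I_3-\bar M)\,\Pi\tilde{\mathcal B}^{-1}J\big)=\det\bar M+O(\delta).$$

Fix $\delta$ small, and then $\varepsilon$ small. By Lemma 4, $(1-\Delta)\mathcal B$ is invertible at the two ends of the segment, with opposite indices.

**Step 3: twins.** Let $a_t=\log Z_\varepsilon$, for $t\in[0,1]$, parametrize the segment. Consider the homotopy

$$h\mapsto\mathcal F(a_t+h)-\mathcal F(a_t).$$

On a small ball around $0$, its degrees at $t=0$ and $t=1$ differ. So it vanishes for some $t$ and some $h$ on the boundary sphere.

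By Step 1, $a_t+h$ is smooth. Since $1-\Delta$ is injective,

$$\int_0^S\log P_se^{a_t+h}\,ds=\int_0^S\log P_se^{a_t}\,ds .$$

A nonzero constant $h$ would change the left side by $Sh$, so $h$ is not constant. The normalizations $\rho$ and $\rho'$ of $e^{a_t}$ and $e^{a_t+h}$ are therefore smooth positive twins on $\mathbb T^{d_0}$. By B.1, such twins exist for every $S>0$.

**Step 4: products.** For $d\ge d_0$, put $k=\lfloor d/d_0\rfloor\ge d/(2d_0)$. Let $\mathcal P_d$ consist of all products of $k$ factors from $\{\rho,\rho'\}$, with the uniform law on the remaining coordinates. By (2), these $2^k$ densities have the same field.

Let $\rho_0$ and $\rho_1$ be the two products whose factors are all equal, and put $b=\int\sqrt{\rho\rho'}<1$. Jensen's inequality gives

$$\mathrm{KL}(q\mid\rho_0)+\mathrm{KL}(q\mid\rho_1)\ge-2\log\int\sqrt{\rho_0\rho_1}=2k\log(1/b).$$

The triangle inequality gives

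$$W_2(q,\rho_0)+W_2(q,\rho_1)\ge W_2(\rho_0,\rho_1)=\sqrt k\,W_2(\rho,\rho').$$

Finally, let $q_{\rm ac}$ be the density of the absolutely continuous part of $q$. Then $1-\mathrm{TV}(q,\rho^\star)\le\int\sqrt{q_{\rm ac}\,\rho^\star}$. Average over $\mathcal P_d$ and apply the Cauchy–Schwarz inequality:

$$2^{-k}\sum_{\rho^\star\in\mathcal P_d}\big(1-\mathrm{TV}(q,\rho^\star)\big)\le\Big\|\frac{\sqrt\rho+\sqrt{\rho'}}2\Big\|_{L^2}^k=\Big(\frac{1+b}2\Big)^{k/2}.$$

These three inequalities prove Theorem 3. ∎
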